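# Reaching Equilibrium with Non-Monotone Prosumers: A Slope–Spectrum Approach to Symmetric Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when prosumers who repeatedly move toward their best responses reach a Nash equilibrium (NE), given that a best response may fall over some prices and rise over others. The market is modeled as a game on a symmetric network whose eigenvalues lie in $[-\mu,\nu]$. Action sets are compact, and best responses are single-valued with slopes in $[-a,b]$. For scalar actions, and in the worst case over such networks, three sharp thresholds are established in terms of $p=a\mu$ and $q=b\nu$. The NE is unique if $\max\{p,q\}<1$. The relaxation algorithm with vanishing steps converges to the set of NE if $pq<1$. A locally modified algorithm finds an approximate NE at a polynomial rate if $\min\{p,q\}<1$. When the respective quantities exceed one, uniqueness can fail, relaxation can fail, and finding an NE to inverse-polynomial accuracy is PPAD-hard. For each fixed connected network, a semidefinite test for convergence is also derived. It is exact up to its boundary once vector actions with gradient best responses are allowed. The results are applied to loss-averse prosumers with piecewise-linear value functions, a uniform future price, and positive storage reserves. This yields a convergence condition that holds for all reference points and whose constant is optimal.

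## I. Introduction

Households that own solar panels and batteries, known as *prosumers*, can both buy and sell energy, and their trades move the prices that they all face. Such a market should settle through adjustments that each prosumer can make using only its own preferences and the announced price. The simplest rule of this kind is the *relaxation algorithm* [2], [3], in which every prosumer repeatedly moves part of the way toward its best response.

El Rahi et al. [1] apply this rule to a market with an uncertain future price. For risk-neutral prosumers, they prove that the NE is unique and bound the rate of convergence. They then consider prosumers who frame profits as gains and losses around a reference point, as in prospect theory (PT) [4]. Here they give sufficient conditions for concavity, rely on concavity for convergence, and otherwise turn to simulations of sequential best response. The obstacle is a wealth effect. A higher price makes storage more expensive, but it also moves the prosumer relative to its reference point and so changes its attitude to risk. Best responses therefore need not be monotone.

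Several lines of work give convergence guarantees. When all responses decrease, or all increase, aggregative games admit best-reply potentials [5], [6], much as symmetric neural networks admit an energy [7]. Other works assume a contraction or a monotone game [8]. On networks, the authors in [9] and [10] express such assumptions through eigenvalues. For PT players, the authors in [11] prove global convergence in potential games under a Polyak–Łojasiewicz condition. The closest work is that of Ghosh [12], who studies the continuous-time version of relaxation. For $N$ equally fast players coupled through one scalar aggregate, he proves convergence when the slopes lie between $-1$ and a constant below $2/(N-2)$, and he shows that this upper bound is sharp.

These criteria either fix the sign of the slopes or restrict positive and negative slopes separately. They do not show how one kind of slope can be traded against the other on a general network. They also leave open whether a failure of relaxation means that equilibria are hard to find.

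### A. Contributions

We answer both questions for symmetric networks and best responses with bounded slopes.

1. We give a semidefinite test under which relaxation converges from every initial profile, with a polynomial bound for the best iterate (Theorem 1). The game need not be monotone, have a potential, or have a unique NE. The test is passed whenever $ab\mu\nu<1$.
2. We show that the test is exact, up to its boundary, on every connected network, when actions may cover several time slots and responses are gradient maps (Theorem 2).
3. For scalar actions and worst-case networks, we show that uniqueness, learning, and computation are governed by the maximum, the product, and the minimum of $a\mu$ and $b\nu$ (Theorem 3).
4. For the loss-averse model of [1], without diminishing sensitivity and with a positive storage reserve, we bound the product $ab$ in closed form. The resulting criterion holds for all reference points and has an optimal constant (Theorems 4 and 5). In particular, concavity alone does not ensure convergence.

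The convergence proof combines three known ideas: multipliers for slope-restricted maps [13], Fitzpatrick's representation of a monotone map by a supremum [14], and the mixed potential of circuit theory [15]. A related comparison of actions across time appears in [12] for congestion games. Raising the dimension to make a multiplier test exact is an idea from [16]. The hardness proof builds on a recent theorem on min-max optimization [17], [18].

Section II describes the model, Section III contains the general results, and Section IV treats PT. Section V gives examples and comparisons, and Section VI concludes. All proofs are in the appendices.

## II. System Model

Consider $N\ge2$ prosumers. Prosumer $n$ buys an amount $x_n$ from a compact interval $\mathcal X_n$, where a negative amount is a sale. Its unit price is

$$\rho_n=\rho_{\rm base}+\alpha(x_n+y_n),\qquad y_n=\sum_m W_{nm}x_m. \tag{1}$$

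Here $\alpha>0$, the power company has fixed $\rho_{\rm base}$, and $W$ is a real symmetric matrix with zero diagonal. We assume that the eigenvalues of $W$ lie in $[-\mu,\nu]$. The *single-price market* of [1] has $W=\mathbf 1\mathbf 1^\top-I$, so that $\mu=1$ and $\nu=N-1$. Other matrices describe locational prices.

Let $k_n$ be the prosumer's generation and initial charge, net of its load. It stores $k_n+x_n$ and later sells this energy at a random price $\rho_f$. Its profit is

$$U_n=-\rho_nx_n+(k_n+x_n)\rho_f. \tag{2}$$

### A. Game formulation

However prosumer $n$ evaluates (2), it depends on the others only through $y_n$. We therefore describe it by its best response $r_n(y_n)$, which we assume to be single-valued. We also allow trading over $J$ time slots. Then $\mathcal X_n\subset\mathbb R^J$ is compact and convex, and $W$ acts on each slot separately. We write $\Delta$ for the Euclidean diameter of $\mathcal X=\prod_n\mathcal X_n$.

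**Assumption 1.** Each $r_n:\mathbb R^J\to\mathcal X_n$ is the gradient of a function $\Phi_n$, and there are $a_n,b_n\ge0$ such that, for all $y,y'$,

$$-a_n|y-y'|^2\le (r_n(y)-r_n(y'))\cdot(y-y')\le b_n|y-y'|^2. \tag{3}$$

For a single slot, the gradient condition is automatic, and (3) says that the slopes of $r_n$ lie in $[-a_n,b_n]$.

**Definition 1.** The *residual* of a profile $x$ is $e(x)=r(Wx)-x$. The profile is an NE if $e(x)=0$. A sequence of profiles *converges* if its residual tends to zero.

An NE exists by Brouwer's theorem. By compactness, convergence is equivalent to the distance from the set of NE tending to zero. If payoffs are Lipschitz in the prosumers' own actions, then $x$ is an $O(\|e(x)\|)$-NE in the usual sense.

We write $\operatorname{clip}$ for projection onto an action set. A *clipped affine* response $\operatorname{clip}(Dy+h)$ is the best response for the strongly concave payoff $-|x-Dy-h|^2$.

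## III. Game Solution under Non-Monotone Responses

### A. Distributed learning of an NE

> **Algorithm 1 (relaxation).** Given steps $\gamma_t\in(0,1]$ and a profile $x(1)\in\mathcal X$, every prosumer updates
> $$x_n(t+1)=(1-\gamma_t)x_n(t)+\gamma_t r_n(y_n(t)).$$

A prosumer can infer $y_n(t)$ from its own price. We call the schedule *vanishing* if $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. The choice in [1] is $\gamma_t=t^{-1/2}$. We abbreviate $e(t)=e(x(t))$.

For $v\in\mathbb R^N$ and $w=Wv$, define the quadratic forms

$$B_n(v)=(v_n+a_nw_n)(v_n-b_nw_n).$$

**Definition 2.** The network and the slope bounds *pass the test* if there are $\omega_1,\dots,\omega_N\ge0$ and $\theta\in\mathbb R$ such that

$$Q(v)=\sum_n\omega_nB_n(v)+\theta\,v^\top Wv \tag{4}$$

is positive definite.

This is a semidefinite feasibility problem. With $\theta=0$, it is a condition for uniqueness of the NE. The free multiplier $\theta$ extends it to games with many equilibria.

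**Theorem 1.** *Suppose that Assumption 1 holds and the test is passed. There are constants $\bar\gamma>0$ and $C$, depending only on $W$ and the slope bounds, with the following property. If $\gamma_t\le\bar\gamma$ for all $t\ge t_0$, then from every initial profile*

$$\sum_{t\ge t_0}\gamma_t\|e(t)\|^2\le C\Delta^2. \tag{5}$$

*If also $\sum_t\gamma_t=\infty$, then Algorithm 1 converges.*

*Proof.* See Appendix B.

Thus $\min_{t\le T}\|e(t)\|$ is $O(\Delta T^{-1/4})$ for the schedule of [1], and $O(\Delta T^{-1/2})$ for a small constant step. These bounds concern the best iterate. If there are finitely many NE, the profile tends to one of them, since its increments vanish.

**Corollary 1.** *The test is passed in each of the following cases.*

1. *All prosumers share the bounds $a,b$, and*
$$ab\,\mu\nu<1. \tag{6}$$
*In this case $\bar\gamma$ and $C$ depend only on $a,b,\mu,\nu$.*
2. *There is a single price, all $a_n<1$, and $\sum_n\chi_n^2<1$, where*
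$$\chi_n=\max\Big\{\frac{a_n}{1-a_n},\frac{b_n}{1+b_n}\Big\}.$$

*Proof.* See Appendix B.

Condition (6) covers decreasing responses ($b=0$), increasing responses ($a=0$), and the contraction condition $\max\{a,b\}\max\{\mu,\nu\}<1$.

### B. Exactness of the test

Whenever the test fails, a slightly larger class contains a game in which relaxation does not settle.

**Theorem 2.** *Suppose that the graph of $W$ is connected and that the bounds $(a_n,b_n)$ fail the test. For every $\delta>0$, there is a game on $W$ with $J=2N$ slots and clipped linear responses that satisfies Assumption 1 with bounds $(a_n+\delta,b_n+\delta)$ and has the following property. For every schedule with $\sum_t\gamma_t^2<\infty$, such as $\gamma_t=1/t$, Algorithm 1 fails to converge from some initial profile.*

*Proof.* See Appendix C.

For a single price and common bounds, the trace of (4) is $(1-(N-1)ab)\sum_n\omega_n$. Together with Corollary 1, this shows that the test is passed exactly when $(N-1)ab<1$. Hence $(N-1)ab=1$ is the exact convergence threshold for multi-slot single-price games, for every $N$.

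### C. Uniqueness, learning, and computation

Fix $a,b,\mu,\nu>0$. Let $\mathcal C$ be the class of all single-slot games, with any number of prosumers, whose slopes lie in $[-a,b]$ and whose eigenvalues lie in $[-\mu,\nu]$. Put

$$p=a\mu,\qquad q=b\nu.$$

When $\min\{p,q\}<1$, the prosumers can use the following variant of relaxation.

> **Algorithm 2 (shifted relaxation).** Set $s=\mu$ if $p<1$, and $s=-\nu$ otherwise. Every prosumer solves the scalar equation
> $$u_n=r_n\big(y_n(t)+s(x_n(t)-u_n)\big)$$
> and sets $x_n(t+1)=(1-\gamma_t)x_n(t)+\gamma_tu_n$.

For a single price and $s=1$, the value $u_n$ is the classical backward reply to the total load [19].

**Theorem 3.** *The class $\mathcal C$ has the following three thresholds.*

1. *If $\max\{p,q\}<1$, every game has a unique NE. If $\max\{p,q\}>1$, some game has infinitely many.*
2. *If $pq<1$, Algorithm 1 converges in every game, for every vanishing schedule. If $pq>1$, there is a game with a unique NE in which, for every vanishing schedule, it fails to converge from some initial profile.*
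3. *If $\min\{p,q\}<1$, Algorithm 2 converges for every vanishing schedule. With a suitable constant step, it reaches $\|e\|\le\epsilon$ within $O(1+\Delta^2/\epsilon^2)$ rounds. If $\min\{p,q\}>1$, finding a profile with $\|e\|\le\epsilon$ is PPAD-hard for $\epsilon$ inverse polynomial in $N$, even with clipped affine responses on $[0,1]$.*

*Proof.* See Appendix E.

In the region $\min\{p,q\}<1<pq$, therefore, relaxation can fail although a local change to it succeeds. When $\min\{p,q\}>1$, no algorithm runs in time polynomial in the input size and $1/\epsilon$, unless all problems in PPAD are solvable in polynomial time.

## IV. Prospect Theoretic Analysis

### A. Utility framing

We return to the single-slot profit (2). Let $\rho_f$ be uniform on $[\rho_{\min},\rho_{\max}]$, with mean $\bar\rho$ and range $\rho_d=\rho_{\max}-\rho_{\min}$. Prosumer $n$ has a reference point $R_n$ and a loss multiplier $\lambda_n\ge1$. It maximizes

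$$\mathbb E\,V_n(U_n-R_n),\qquad V_n(g)=\min\{g,\lambda_ng\}. \tag{7}$$

As in the analytical part of [1], there is no diminishing sensitivity. Unlike [1], we require a positive reserve: $k_n+x>0$ for all $x\in\mathcal X_n$. Define the market's *exposure* by

$$\Lambda=\max_n\ \frac{\lambda_n-1}{\rho_d}\ \max_{x\in\mathcal X_n}\frac{x^2}{k_n+x}. \tag{8}$$

This number depends on neither the reference points nor the base price.

### B. Convergence under PT

**Theorem 4.** *In the model (7) with positive reserves, for all reference points and every base price, each payoff is strictly concave in the prosumer's own action. Assumption 1 holds with the common bounds $a,b\ge0$ determined by*

$$a-b=\tfrac12,\qquad ab=\frac{\alpha\Lambda}{8}. \tag{9}$$

*Hence Algorithm 1 converges for every vanishing schedule if $\alpha\mu\nu\Lambda<8$. In the single-price market with $N\ge3$:*

- *the NE is unique if $(N-1)\alpha\Lambda\le4$;*
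- *Algorithm 1 converges if $(N-1)\alpha\Lambda<8$;*
- *Algorithm 2 converges if $\alpha\Lambda<4$.*

*Proof.* See Appendix F.

With the scaling $\alpha=1/N$ used in [1], the condition $\Lambda\le8$ guarantees convergence for every number of prosumers. The company can check this condition without learning any reference point.

## V. Examples and Analysis

The next examples show that the bounds remain tight in large markets with one price and one slot.

**Theorem 5.** *In each case below, there is a single-slot, single-price game with a unique NE in which, for every vanishing schedule, Algorithm 1 fails to converge from some initial profile.*

1. *The slopes lie in $[-a,b]$, for any $a,b,N$ with $a\le\frac12$ and $(N-1)ab>1+a+b$.*
2. *The game is a market as in Theorem 4, with all $\lambda_n\in\{1,\lambda\}$ and $(N-1)\alpha\Lambda<8+\delta$. Here $\lambda>1$, $\alpha>0$, $\rho_{\rm base}$, and $\delta>0$ are arbitrary, and $N$ depends on $\delta$.*

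*Proof.* See Appendix G.

By part 2, the constant $8$ cannot be increased. Moreover, any degree of loss aversion can prevent convergence in a concave market with a unique NE.

The table compares the available criteria for a single price and a single slot, with $N\ge4$.

| Criterion | Condition | Slopes allowed when $a=b$ |
|---|---|---|
| Substitutes or complements | $ab=0$ | $0$ |
| Contraction | $(N-1)\max\{a,b\}<1$ | below $1/(N-1)$ |
| Ghosh [12], continuous time | $a\le1,\ b<2/(N-2)$ | below $2/(N-2)$ |
| Corollary 1 | $(N-1)ab<1$ | below $1/\sqrt{N-1}$ |

For $a=b$ and $N>9$, Theorem 5 gives failure above $1/(\sqrt N-1)$. The true tolerance is thus $(1+o(1))N^{-1/2}$, whereas the earlier criteria allow only $O(N^{-1})$.

The bound of [12] is the better one when $\frac{N-2}{2(N-1)}<a\le1$. Combined with (9), it gives a slightly larger continuous-time range for large single-price PT markets, with the same limit $8$.

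## VI. Conclusion

We have determined the worst-case thresholds for uniqueness, learning, and computation in symmetric network games with bounded response slopes. We have also given a test for a fixed connected network that is exact, up to its boundary, in the multi-slot model. For loss-averse prosumers with positive reserves, these results give a convergence guarantee that does not depend on reference points.

Several questions remain. The exact single-slot region on a fixed network can be larger than the region given by the test, and we have not determined it. Our results do not cover discontinuous best responses, which diminishing sensitivity may produce. They also do not cover sequential updates or the company's pricing problem when there are several NE.

## References

[1] G. El Rahi, S. R. Etesami, W. Saad, N. Mandayam, and H. V. Poor, "Managing price uncertainty in prosumer-centric energy trading: A prospect-theoretic Stackelberg game approach," arXiv:1709.06071, 2017.

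[2] S. Uryas'ev and R. Y. Rubinstein, "On relaxation algorithms in computation of noncooperative equilibria," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[3] J. B. Krawczyk and S. Uryasev, "Relaxation algorithms to find Nash equilibria with economic applications," *Environ. Model. Assess.*, vol. 5, 2000.

[4] D. Kahneman and A. Tversky, "Prospect theory: An analysis of decision under risk," *Econometrica*, vol. 47, 1979.

[5] P. Dubey, O. Haimanko, and A. Zapechelnyuk, "Strategic complements and substitutes, and potential games," *Games Econ. Behav.*, vol. 54, 2006.

[6] M. K. Jensen, "Aggregative games and best-reply potentials," *Econ. Theory*, vol. 43, 2010.

[7] J. J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons," *Proc. Natl. Acad. Sci.*, vol. 81, 1984.

[8] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, 1965.

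[9] Y. Bramoullé, R. Kranton, and M. D'Amours, "Strategic interaction and networks," *Amer. Econ. Rev.*, vol. 104, 2014.

[10] F. Parise and A. Ozdaglar, "A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis," *Games Econ. Behav.*, vol. 114, 2019.

[11] Ashok Krishnan K. S., L. Malfoy, H. Le Cadre, and A. Bušić, "Learning global equilibria in non-concave prospect theoretic games," arXiv:2611.12611, 2026.

[12] A. Ghosh, "Continuous best-response dynamics in concave games," arXiv:2612.39751, 2026.

[13] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[14] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proc. Centre Math. Anal. Austral. Nat. Univ.*, vol. 20, 1988.

[15] R. K. Brayton and J. K. Moser, "A theory of nonlinear networks, I," *Quart. Appl. Math.*, vol. 22, 1964.

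[16] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv preprint, 2022.

[17] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, "The complexity of min-max optimization for quadratic polynomials," arXiv:2606.17000, 2026.

[18] I. Anagnostides, I. Panageas, T. Sandholm, and J. Yan, "The computational complexity of team zero-sum games," arXiv:2606.16139, 2026.

[19] W. Novshek, "On the existence of Cournot equilibrium," *Rev. Econ. Stud.*, vol. 52, 1985.

[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## Appendix A: Auxiliary Lemma for the Proof of Theorem 1

Fix one prosumer with $a,b>0$ and drop its index. For $x,y,z,\eta\in\mathbb R^J$, define

$$g(x,z;\eta)=\tfrac12|x-r(\eta)|^2-\tfrac{ab}2|z-\eta|^2+(b-a)\big(\eta\cdot x-\Phi(\eta)\big),$$

$$G(x,z)=\sup_\eta g(x,z;\eta),$$

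$$\mathcal V(x,y,z)=G(x,z)+ab|y-z|^2-(b-a)\big(y\cdot x-\Phi(y)\big).$$

The supremum is finite because $r$ is bounded, $\Phi$ grows at most linearly, and $ab>0$. Taking $\eta=y$ shows that $\mathcal V\ge0$. The variable $z$ will be a running average of $y$. It is used only in the analysis.

**Lemma 1.** *Let $\gamma\in[0,1]$, $w\in\mathbb R^J$, and $e=r(y)-x$. Put $x^+=x+\gamma e$, $y^+=y+\gamma w$, and $z^+=z+\gamma(y-z)$. Then*

$$\mathcal V(x^+,y^+,z^+)-\mathcal V(x,y,z)\le-\gamma(e+aw)\cdot(e-bw)+C\gamma^2(|e|^2+|w|^2),$$

*where $C$ depends only on $a$ and $b$.*

*Proof.* Let $u=r(y)$. We first show that

$$g(u,y;\eta)\le g(u,y;y)\quad\text{for all }\eta. \tag{10}$$

Write $\delta y=\eta-y$, $\delta u=r(\eta)-u$, and $\beta=\Phi(\eta)-\Phi(y)-u\cdot\delta y$. By (3), both $\Phi+\frac a2|\cdot|^2$ and $\frac b2|\cdot|^2-\Phi$ are convex with $(a+b)$-Lipschitz gradients. A convex function $\psi$ with $L$-Lipschitz gradient satisfies [20, Theorem 2.1.5]

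$$|\nabla\psi(\eta)-\nabla\psi(y)|^2\le2L\big(\psi(\eta)-\psi(y)-\nabla\psi(y)\cdot\delta y\big).$$

Applying this to the two functions gives

$$|\delta u+a\,\delta y|^2\le(a+b)(a|\delta y|^2+2\beta),$$

$$|\delta u-b\,\delta y|^2\le(a+b)(b|\delta y|^2-2\beta).$$

Add these with weights $b/(a+b)$ and $a/(a+b)$. The result is $|\delta u|^2\le ab|\delta y|^2+2(b-a)\beta$, which is (10).

Next, let $\Xi=|e|^2-ab|y-z|^2$. Since $g$ is quadratic in $(x,z)$,

$$g(x^+,z^+;\eta)=(1-\gamma)g(x,z;\eta)+\gamma g(u,y;\eta)-\tfrac{\gamma(1-\gamma)}2\Xi.$$

Take the supremum over $\eta$, and use (10) together with $G(x,z)\ge g(x,z;y)$. Since $g(u,y;y)-g(x,z;y)=(b-a)y\cdot e-\Xi/2$, we obtain

$$G(x^+,z^+)-G(x,z)\le\gamma\big[(b-a)y\cdot e-|e|^2+ab|y-z|^2\big]+\tfrac{\gamma^2}2|e|^2. \tag{11}$$

Since $y^+-z^+=(1-\gamma)(y-z)+\gamma w$, convexity gives

$$|y^+-z^+|^2-|y-z|^2\le\gamma\big(|w|^2-|y-z|^2\big). \tag{12}$$

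Finally, (3) implies

$$|\Phi(y^+)-\Phi(y)-\gamma u\cdot w|\le\tfrac12\max\{a,b\}\gamma^2|w|^2. \tag{13}$$

Hence $y\cdot x-\Phi(y)$ changes by $\gamma(y\cdot e-e\cdot w)+O(\gamma^2(|e|^2+|w|^2))$. Add (11), $ab$ times (12), and $-(b-a)$ times this change. The terms in $y\cdot e$ and $|y-z|^2$ cancel. The remaining first-order term is

$$\gamma\big[-|e|^2+(b-a)e\cdot w+ab|w|^2\big]=-\gamma(e+aw)\cdot(e-bw).\qquad∎$$

## Appendix B: Proofs of Theorem 1 and Corollary 1

The proofs of Theorem 1 and Corollary 1(1) do not use the zero diagonal of $W$. We rely on this in Appendix E.

*Theorem 1.* Positive definiteness is an open condition, so we may enlarge the bounds and assume $a_n,b_n>0$. Let $c_0>0$ be the least eigenvalue of $Q$.

Translate the actions so that $x(t_0)=0$, and normalize $\Phi_n(0)=0$. If $\Delta_n$ is the diameter of $\mathcal X_n$, then $|r_n|\le\Delta_n$, $|\Phi_n(\eta)|\le\Delta_n|\eta|$, and $\Delta^2=\sum_n\Delta_n^2$.

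Set $z(t_0)=0$ and $z(t+1)=z(t)+\gamma_t(y(t)-z(t))$. Define

$$P(x)=\sum_n\big(\Phi_n(y_n)-\tfrac12x_n\cdot y_n\big),$$

$$\mathcal E(t)=\sum_n\omega_n\mathcal V_n(x_n(t),y_n(t),z_n(t))-\theta P(x(t)).$$

Write $e=e(t)$ and $w=We$, so that $y(t+1)=y(t)+\gamma_tw$. Symmetry of $W$ gives $\sum_ne_n\cdot y_n=\sum_nx_n\cdot w_n$. With (13), this yields

$$P(x(t+1))-P(x(t))=\gamma_t\sum_ne_n\cdot w_n+O(\gamma_t^2\|e\|^2).$$

Let $e^j\in\mathbb R^N$ be the residual in slot $j$. By Lemma 1, for some constant $C_1>0$,

$$\mathcal E(t+1)-\mathcal E(t)\le-\gamma_t\sum_jQ(e^j)+C_1\gamma_t^2\|e\|^2\le-\tfrac{c_0}2\gamma_t\|e\|^2$$

whenever $\gamma_t\le\bar\gamma:=\min\{1,c_0/(2C_1)\}$.

We have $\mathcal V_n\ge0$ and $|P|\le\frac32\|W\|\Delta^2$. Also,

$$\mathcal V_n(0,0,0)\le\tfrac12\Delta_n^2\Big(1+\frac{(b_n-a_n)^2}{a_nb_n}\Big).$$

The total decrease of $\mathcal E$ is therefore $O(\Delta^2)$, which proves (5).

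The residual map is Lipschitz, so $\big|\|e(t+1)\|^2-\|e(t)\|^2\big|=O(\gamma_t\|e(t)\|^2)$. By (5), $\|e(t)\|^2$ has a limit. If $\sum_t\gamma_t=\infty$, then (5) forces this limit to be zero. ∎

*Corollary 1(1).* Enlarge $a,b$ if needed so that they are positive and still satisfy (6). Take $\omega_n=1$ and $\theta=b-a+ab(\nu-\mu)$. Then

$$Q(v)=(1-ab\mu\nu)\|v\|^2+ab\,v^\top(\nu I-W)(W+\mu I)v.$$

The last term is nonnegative, so $c_0\ge1-ab\mu\nu$. Since $\|W\|\le\max\{\mu,\nu\}$, all constants in the preceding proof can be chosen to depend only on $a,b,\mu,\nu$.

*Corollary 1(2).* Put $S=\sum_mv_m$, so that $w_n=S-v_n$ and $v^\top Wv=S^2-\|v\|^2$. Let $l_n=a_n/(1-a_n)$ and $h_n=b_n/(1+b_n)$. Then $B_n$ is a positive multiple of $(v_n+l_nS)(v_n-h_nS)$.

This form is negative somewhere, unless it equals $v_n^2$. Wherever it is nonpositive, so is $v_n^2-\chi_n^2S^2$. By the S-lemma in the two variables $(v_n,S)$, there is thus $\omega_n\ge0$ with $\omega_nB_n\ge v_n^2-\chi_n^2S^2$. For $\sum_n\chi_n^2<\theta<1$, we get

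$$Q(v)\ge(1-\theta)\|v\|^2+\Big(\theta-\sum_n\chi_n^2\Big)S^2,$$

so $Q$ is positive definite. ∎

## Appendix C: Proof of Theorem 2

Let $a_n'=a_n+\delta$ and $b_n'=b_n+\delta$. Let $B_n'$ be the symmetric matrix of the corresponding quadratic form.

**Step 1: a dual certificate.** We claim that some real matrix $X\succeq0$ satisfies

$$\operatorname{tr}(WX)=0,\qquad\operatorname{tr}(B_n'X)<0\ \text{ for all }n. \tag{14}$$

Suppose not. Then the convex cone of vectors $\big((\operatorname{tr}B_n'X)_n,\operatorname{tr}WX\big)$ is disjoint from $(-\infty,0)^N\times\{0\}$. Separation gives $(\omega,\theta)\ne0$ with $\omega\ge0$ and $Q'=\sum_n\omega_nB_n'+\theta W\succeq0$.

The diagonal entries of $Q'$ are $\omega_n-\sum_m\omega_ma_m'b_m'W_{mn}^2$. If one weight vanishes, so do the weights of its neighbors, and hence all weights by connectivity. Then $\theta W\succeq0$, which forces $\theta=0$, because $W\ne0$ has zero diagonal. This is excluded, so all $\omega_n>0$.

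Since $a_n'-b_n'=a_n-b_n$, the form (4) with these multipliers is

$$Q(v)=v^\top Q'v+\sum_n\omega_n(a_n'b_n'-a_nb_n)w_n^2.$$

It is positive when $w\ne0$, and it equals $\sum_n\omega_nv_n^2$ when $w=0$. So the test is passed, a contradiction. This proves (14). Adding a small multiple of $I$, we may assume $X\succ0$.

**Step 2: a rotating mode.** The numbers $(XW)_{nn}$ sum to zero. As the graph is connected, there is an antisymmetric flow $f_{nm}$ on its edges with $\sum_mf_{nm}=-(XW)_{nn}$. Put $K_{nm}=f_{nm}/W_{nm}$ on edges and $K_{nm}=0$ elsewhere.

For small $\epsilon>0$, the matrix $X+i\epsilon K$ is Hermitian and positive definite. It is therefore the Gram matrix $(\langle\xi_n,\xi_m\rangle)$ of vectors $\xi_n\in\mathbb C^N$, where the inner product is linear in its first argument. Let

$$\zeta_n=\sum_mW_{nm}\xi_m,\qquad u_n=(1+i\epsilon)\xi_n.$$

Then $\langle\xi_n,\zeta_n\rangle=(1-i\epsilon)(XW)_{nn}$, so $\langle u_n,\zeta_n\rangle$ is real. Moreover, $\operatorname{Re}\langle u_n+a_n'\zeta_n,u_n-b_n'\zeta_n\rangle$ tends to $\operatorname{tr}(B_n'X)<0$ as $\epsilon\to0$. For small $\epsilon$, the vector $\tilde u_n=u_n-\frac{b_n'-a_n'}2\zeta_n$ thus satisfies

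$$|\tilde u_n|=t_n|\zeta_n|\quad\text{with}\quad 0\le t_n<\tfrac{a_n'+b_n'}2.$$

The vectors $t_n\zeta_n$ and $\tilde u_n$ have equal norms and a real inner product. Hence the reflection along their difference, or the identity if they coincide, is a Hermitian unitary $H_n$ that maps the first to the second. The matrix $D_n=\frac{b_n'-a_n'}2I+t_nH_n$ is Hermitian, has spectrum in $[-a_n',b_n']$, and satisfies $D_n\zeta_n=u_n$.

**Step 3: the game.** Regard $D_n$ as a symmetric map of $\mathbb R^{2N}$. Let $\mathcal X_n$ be the cube $[-1,1]^{2N}$ in an orthonormal eigenbasis of $D_n$, and let $r_n(y)=\operatorname{clip}(D_ny)$. This map acts coordinatewise in that basis, so it satisfies Assumption 1 with bounds $a_n',b_n'$.

Start from $x(1)=c_1\xi$ with $c_1\ne0$. While the clipping is inactive, $x(t)=c_t\xi$, where $c_{t+1}=(1+i\epsilon\gamma_t)c_t$. Hence

$$|c_1|\le|c_t|\le|c_1|\prod_s(1+\epsilon^2\gamma_s^2)^{1/2}<\infty.$$

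For small $|c_1|$, the clipping is never active, and $\|e(t)\|=\epsilon|c_t|\|\xi\|$ stays bounded away from zero. ∎

## Appendix D: Auxiliary Lemmas for the Proofs of Theorems 3 and 5

**Lemma 2.** *Suppose that a game has a unique NE $x^*$. Let $\Pi$ be a plane such that $x^*$ is interior to $\Pi\cap\mathcal X$ within $\Pi$, and such that $x\mapsto r(Wx)$ maps $\Pi\cap\mathcal X$ into itself. Suppose that the residual on $\Pi$ is $C^1$ near $x^*$, with a Jacobian $A$ of positive trace and determinant. Then, for every vanishing schedule, Algorithm 1 fails to converge from all points of $\Pi\setminus\{x^*\}$ close enough to $x^*$.*

*Proof.* Put $x^*=0$. Both eigenvalues of $A$ have positive real part, so $\langle x,Ax\rangle$ is positive definite for some inner product on $\Pi$. In the associated norm, $\|x+\gamma e(x)\|\ge\|x\|$ for all $\gamma\ge0$ and all $x$ in a small ball $U$.

On $\Pi\cap\mathcal X$, we have $\|e(x)\|\le L\|x\|$ for some $L$. Choose $t_0$ with $\gamma_tL<1$ for $t\ge t_0$. Start so close to $0$ that the first $t_0$ iterates lie in $U$. Then no iterate equals $0$. Convergence would force $x(t)\to0$, which is impossible because the norm does not decrease inside $U$. ∎

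**Lemma 3.** *Let $A$ be a $2\times2$ matrix with $\det A>0$ and $A_{22}<0$. If $M>|A_{21}/A_{22}|$, then $0$ is the only fixed point of $z\mapsto\operatorname{clip}(z+Az)$ on $[-1,1]\times[-M,M]$.*

*Proof.* At a fixed point, for each $j$, either $(Az)_j=0$, or $z_j$ is an endpoint with the sign of $(Az)_j$. The choice of $M$ excludes the second case for $j=2$. So $(Az)_2=0$, and then $(Az)_1=z_1\det A/A_{22}$. This has the sign opposite to $z_1$, so $z=0$. ∎

**Lemma 4.** *Let $W^0$ be symmetric with spectrum in $[-\mu,\nu]$ and an arbitrary diagonal. Let the scalar responses $r_j$ have slopes in $[-a,b]$. There is a game in $\mathcal C$ in which each index $j$ is replaced by a group of $K=K(a,b,\mu,\nu)$ prosumers, such that:*

1. *on profiles that are constant on groups, the best response map is $z\mapsto r(W^0z)$;*
2. *if $\|e(x)\|_\infty\le\epsilon$, then actions within a group differ by at most $4\epsilon$, and the group means $z$ satisfy $\|r(W^0z)-z\|_\infty\le3\epsilon$.*

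*Proof.* Choose $K-1\ge\max\{\mu,\nu\}\max\{1/\mu,1/\nu,2a,2b\}$. Every member of group $j$ has response $r_j$. Give weight $W^0_{jl}/K$ to pairs in different groups $j,l$, and weight $W^0_{jj}/(K-1)$ to distinct members of group $j$. For $n$ in group $j$,

$$y_n=(W^0z)_j-\frac{W^0_{jj}}{K-1}(x_n-z_j). \tag{15}$$

Thus the eigenvalues of $W$ are those of $W^0$ and the numbers $-W^0_{jj}/(K-1)$. All of them lie in $[-\mu,\nu]$. Part 1 follows from (15).

For two members of one group, (15) gives $|x_n-x_{n'}|\le2\epsilon+\frac12|x_n-x_{n'}|$, so $|x_n-x_{n'}|\le4\epsilon$. Then $|x_n-r_j((W^0z)_j)|\le\epsilon+\frac12|x_n-z_j|\le3\epsilon$. Averaging over the group proves part 2. ∎

## Appendix E: Proof of Theorem 3

**Part 1.** Let $v$ be the difference of two NE, and let $w=Wv$. Then $v_n=d_nw_n$ with $d_n\in[-a,b]$. Therefore

$$v^\top(I+aW)(I-bW)v=\sum_n(d_n+a)(d_n-b)w_n^2\le0.$$

If $\max\{p,q\}<1$, the matrix on the left is positive definite, so $v=0$.

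If $q>1$, apply Lemma 4 to $W^0=(1/b)$ and $r(y)=\operatorname{clip}(by)$ on $[0,1]$. Every constant profile is then an NE. If $p>1$, replace $b$ by $-a$.

**Part 2.** Convergence follows from Corollary 1. Now suppose that $pq>1$. Replacing $W$ and $r_n(y)$ by $-W$ and $r_n(-y)$ exchanges $p$ and $q$ without changing the dynamics. So we may assume $q>1$. Decreasing $a$ if necessary, we may also assume $1/q<p<1$.

Let $D=\operatorname{diag}(b,-a)$, and let $W^0$ be a symmetric $2\times2$ matrix with eigenvalues $\nu$ and $-\mu$. Then $\det(DW^0)=pq$. As the eigenbasis rotates, $\operatorname{tr}(DW^0)$ moves continuously from $p+q\ge2\sqrt{pq}>2$ to $-b\mu-a\nu<0$. Choose the basis so that

$$2<\operatorname{tr}(DW^0)<1+pq.$$

The matrix $A=DW^0-I$ has positive trace and determinant, and $A_{22}\le p-1<0$. Take the responses $\operatorname{clip}(by)$ and $\operatorname{clip}(-ay)$ on the intervals of Lemma 3. By Lemmas 3 and 4, the resulting game in $\mathcal C$ has a unique NE. Lemma 2 applies to the plane of profiles that are constant on groups.

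**Part 3, algorithm.** Let $\vartheta=1-p$ if $s=\mu$, and $\vartheta=1-q$ if $s=-\nu$. The map $u\mapsto u-r_n(\eta-su)$ has slopes at least $\vartheta>0$. It therefore has a unique zero $\tilde r_n(\eta)$, which lies in $\mathcal X_n$. The slopes of $\tilde r_n$ have the form $d/(1+sd)$ with $d\in[-a,b]$, so they lie in $[-a/\vartheta,b/\vartheta]$.

Algorithm 2 is Algorithm 1 for the responses $\tilde r_n$ and the matrix $W+sI$. This matrix is semidefinite, so the product in (6) is zero, and (5) holds for the new residual $\tilde e$. The equation defining $u_n$ gives

$$|e_n|\le(1+|s|\max\{a,b\})\,|\tilde e_n|.$$

Convergence and the bound on the number of rounds follow. For rational clipped affine data and a rational constant step, each round multiplies a common denominator by a fixed integer of polynomial length. The running time is then polynomial in the input size and $\Delta/\epsilon$.

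**Part 3, hardness.** We use the following result [17, Theorem 4.1].

> Let $f$ be a quadratic polynomial on $[0,1]^m$ with coefficients in $[-1,1]$, and let $\sigma_j\in\{1,-1\}$ mark the maximizing and minimizing variables. For $\delta$ inverse polynomial in $m$, it is PPAD-hard to find $z\in[0,1]^m$ such that $\sigma_j\partial_jf(z)(z'-z_j)\le\delta$ for all $j$ and all $z'\in[0,1]$.

Shrinking $a,b,\mu,\nu$ slightly, we may assume that they are rational and that $p,q>1$. Write $\nabla f(z)=Hz+h$. Then $\|H\|\le2m$ and $|\partial_jf|\le3m$. Let $d_j=b$ if $\sigma_j=1$, and $d_j=-a$ otherwise. Put

$$\eta=\frac{\min\{\nu-1/b,\ \mu-1/a\}}{2m}>0,\qquad W^0=\operatorname{diag}(1/d_j)+\eta H.$$

The spectrum of $W^0$ lies in $[-\mu,\nu]$. With $r_j(y)=\operatorname{clip}(d_j(y+\eta h_j))$ on $[0,1]$, we have

$$r_j((W^0z)_j)=\operatorname{clip}(z_j+g_j),\qquad g_j=\eta d_j\partial_jf(z).$$

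Lemma 4 gives a game in $\mathcal C$ with $N=Km$ prosumers. Take a profile with $\|e\|\le\epsilon$, and let $z$ be its group means. Then $\hat z_j=\operatorname{clip}(z_j+g_j)$ is within $3\epsilon$ of $z_j$. The projection inequality $(z_j+g_j-\hat z_j)(z'-\hat z_j)\le0$ yields

$$g_j(z'-z_j)\le3\epsilon(1+|g_j|).$$

Dividing by $\eta|d_j|$ gives $\sigma_j\partial_jf(z)(z'-z_j)\le Cm\epsilon$, where $C$ depends only on $a,b,\mu,\nu$. Choosing $\epsilon=\delta/(Cm)$ completes the reduction. ∎

## Appendix F: Proof of Theorem 4

Drop the index $n$. The profit (2) is strictly concave in $x$, and $V$ is concave and strictly increasing. So (7) is strictly concave in $x$, and the best response is unique and continuous in $y$.

Put $\pi=\rho_{\rm base}+\alpha y$ and

$$c=k+x,\qquad m=\pi+2\alpha x,\qquad\tau=\frac{R+(\pi+\alpha x)x}{c}.$$

Then $U-R=c(\rho_f-\tau)$, so a loss occurs exactly when $\rho_f<\tau$. The derivative of (7) in $x$ is $Z(\tau)(h(\tau)-m)$, where

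$$Z(\tau)=1+(\lambda-1)\Pr(\rho_f<\tau),$$

$$h(\tau)=\frac{\bar\rho+(\lambda-1)\mathbb E[\rho_f\mathbf 1_{\{\rho_f<\tau\}}]}{Z(\tau)}.$$

Outside $(\rho_{\min},\rho_{\max})$, we have $h=\bar\rho$. Inside this interval,

$$h'=\kappa\,(\tau-h),\qquad\kappa=\frac{\lambda-1}{\rho_dZ(\tau)}\le\frac{\lambda-1}{\rho_d}.$$

The best response is semialgebraic. Apart from finitely many points, the $y$-axis therefore splits into finitely many intervals on each of which $r$ is $C^1$ and one of three cases holds throughout. Let $d=r'(y)$.

**Case 1.** The response is an endpoint of its interval. Then $d=0$.

**Case 2.** The response is interior and $\tau\notin(\rho_{\min},\rho_{\max})$. Then $m=\bar\rho$, so $d=-\frac12$.

**Case 3.** The response is interior and $\tau\in(\rho_{\min},\rho_{\max})$. Then $h(\tau)=m$. With $s=\tau-m$, we have $\partial_x\tau=-s/c$ and $\partial_y\tau=\alpha x/c$. Differentiating $h(\tau)=m$ along the response gives

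$$\alpha c(2d+1)=\kappa s(\alpha x-sd). \tag{16}$$

Multiply by $d$ and use $sd(\alpha x-sd)\le\alpha^2x^2/4$. This yields

$$d\big(d+\tfrac12\big)\le\frac{\alpha\kappa x^2}{8c}\le\frac{\alpha\Lambda}8.$$

The bound $d(d+\frac12)\le\alpha\Lambda/8$ also holds in Cases 1 and 2. By (9), it is equivalent to $d\in[-a,b]$. Since $r$ is continuous, (3) follows, and Corollary 1 gives convergence when $\alpha\mu\nu\Lambda<8$.

For a single price, $p=a=b+\frac12$ and $q=(N-1)b$. If $(N-1)\alpha\Lambda\le4$, then $b(2b+1)\le1/(N-1)$. Hence $b<1/(N-1)\le\frac12$, so $\max\{p,q\}<1$. If $\alpha\Lambda<4$, then $b<\frac12$, so $p<1$. The remaining claims follow from Theorem 3, after enlarging $b$ slightly if it is zero. ∎

## Appendix G: Proof of Theorem 5

**Part 1.** Give $n$ prosumers the response $\operatorname{clip}(by)$ on $[-1,1]$. Give the other $N-n$ the response $\operatorname{clip}(-ay)$ on $[-M,M]$, with $M$ large. On profiles that are constant on the two groups, the linear part of the response is

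$$F=\begin{pmatrix}b(n-1)&b(N-n)\\-an&-a(N-n-1)\end{pmatrix},\qquad\det F=(N-1)ab.$$

The trace is at most $0$ for $n=1$, and it grows by $a+b$ with each increment of $n$. For $n=N-1$, it equals $(N-2)b$. This exceeds $2$, because $(N-1)b>(1+a+b)/a\ge3+2b$. Hence some $n$ gives

$$2<\operatorname{tr}F\le2+a+b<1+\det F.$$

Then $A=F-I$ has positive trace and determinant, and $A_{22}<0$.

All slopes exceed $-1$, so for a given total load $S$, the equation $x=r_j(S-x)$ has only one solution. Every NE is therefore constant on groups. Lemma 3 shows that the NE is unique, and Lemma 2 applies.

**Part 2.** We use $n\ge3$ identical prosumers with multiplier $\lambda$, one risk-neutral prosumer, and one risk-neutral prosumer whose trade is fixed. Thus $N=n+2$. The construction realizes, with loss-averse prosumers, the critical slope identified in [12].

Fix $d\in\big(\frac2{n-1},\frac2{n-2}\big)$. Choose $\tau_0\in(\rho_{\min},\rho_{\max})$ close to $\rho_{\min}$, so that $s=\tau_0-h(\tau_0)\ne0$. Define

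$$x^*=\frac{2ds}\alpha,\qquad c^*=\frac{\alpha\kappa(\tau_0)(x^*)^2}{4d(2d+1)}>0,\qquad\pi^*=h(\tau_0)-2\alpha x^*.$$

Give each loss-averse prosumer

$$k=c^*-x^*,\qquad R=c^*\tau_0-(\pi^*+\alpha x^*)x^*,$$

and the action interval $[x^*-\epsilon,x^*+\epsilon]$, where $0<\epsilon<c^*$. At $(x^*,\pi^*)$, we have $\tau=\tau_0$ and $m=h(\tau_0)$, so $x^*$ is the best response. For our $d$, both sides of (16) equal $\kappa ds^2$. As (16) determines the slope uniquely, the slope at this point is $d$.

Let $\rho^*=\pi^*+\alpha x^*$ and $x_0^*=(\bar\rho-\rho^*)/\alpha$. Give the flexible risk-neutral prosumer the interval $[x_0^*-n\epsilon,x_0^*+n\epsilon]$. Choose the fixed trade so that the price at the starred profile is $\rho^*$. Give both risk-neutral prosumers enough energy to have positive reserves. The starred profile is then an NE.

For small $\epsilon$, the implicit function theorem and concavity show that, for all feasible $y$, the loss-averse response is the clip of a smooth function with slopes in $(0,\frac2{n-2})$. This response is nondecreasing, so at any NE the $n$ prosumers share one action $x^*+\xi$. The flexible prosumer then plays $x_0^*-n\xi/2$, and each loss-averse prosumer sees $y$ change by $(n-2)\xi/2$. The slope bound forces $\xi=0$. Hence the NE is unique.

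On the plane where the loss-averse prosumers act alike, the Jacobian of the residual is

$$A=\begin{pmatrix}d(n-1)-1&d\\-n/2&-1\end{pmatrix}.$$

Its trace $d(n-1)-2$ and its determinant $1-d(n-2)/2$ are positive, so Lemma 2 applies.

Finally, as $\epsilon\to0$,

$$(N-1)\alpha\Lambda\to4(n+1)\,d(2d+1)\,Z(\tau_0).$$

The right side tends to $8$ as $n\to\infty$ and $\tau_0\to\rho_{\min}$. Choosing $n$, then $\tau_0$, and then $\epsilon$ gives $(N-1)\alpha\Lambda<8+\delta$. ∎
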